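# Sharp Independence Thresholds for Naïve Bayes Regularized Logistic Regression with Binary Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinking logistic regression toward naïve Bayes is justified by the agreement of the two models when the predictors are mutually independent given the class. This paper asks how much of that justification survives when the logistic model is correct and only every $k$ of the $p$ binary predictors are conditionally independent. We show that the naïve Bayes coefficients are guaranteed to be correct if and only if $k>p/2$.

We then study the local asymptotic minimax variance of the coefficients, letting the sample size grow first. We work at the naïve Bayes distribution with balanced classes in which each predictor disagrees with the class with probability $q<1/2$. For fixed $q$, naïve Bayes has exponentially smaller variance there than logistic regression. Yet logistic regression is asymptotically optimal among all estimators when $k/p$ has a limit below $1/2-\sqrt{q(1-q)}$, and this constant is sharp. For weak predictors with Mahalanobis distance $\Delta$ between the classes, where $\log p\ll\Delta^2\ll p$, we find the exponent of the optimal variance in closed form. Improvement begins at $k=\Delta^2/16$, and the naïve Bayes variance is reached at $k\approx0.1856\,\Delta^2$.

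*Keywords:* Logistic Regression, Naïve Bayes, Data-driven Shrinkage, Limited Independence, Minimax Lower Bound

## 1. Introduction

Logistic regression (LR) leaves the distribution of the predictors unspecified. This protects it from bias, but its variance is large when the classes are well separated (Efron, 1975). Naïve Bayes (NB) assumes that the predictors are mutually independent given the class. Under that assumption it estimates the same coefficients, often with far smaller variance.

Tan, Sherwood and Shenoy (n.d.) use this relationship to define naïve Bayes regularized logistic regression (NBRLR), which shrinks the LR coefficients toward the NB estimate. Under regularity conditions, they prove that NBRLR keeps the convergence rate of LR when its tuning parameter satisfies $\lambda=O(\sqrt n)$. Their simulations with generative data show gains over LR, and they vary the pairwise correlation to control the violation of the NB assumption. One would like a stronger theorem, in which the absence of low-order dependence permits heavier shrinkage and guarantees a smaller variance than LR.

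This paper establishes the limits of such a theorem for binary predictors. We grant the estimator a correct logistic model and exact conditional independence of every $k$ predictors. There are three findings.

1. The NB target is guaranteed to be correct exactly when $k>p/2$. For fixed $p$, this is also exactly when the restriction $\lambda=O(\sqrt n)$ can be removed.
2. Near the symmetric NB distribution with fixed error probability $q$, independence of order $k\approx\kappa p$ is asymptotically worthless for $\kappa<1/2-\sqrt{q(1-q)}$. No estimator lowers the local worst-case variance of LR by more than an exponentially small fraction. Above this constant, an exponential gain is possible.
3. For many weak predictors in the same family, we compute the whole transition from the LR variance to the NB variance.

For example, take $p=30$ and $q=0.1$. Mutual independence lowers the optimal asymptotic variance by a factor of more than a million, while exact pairwise independence lowers it by less than five percent.

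Earlier statistical work falls into two categories. The first asks when NB remains optimal under dependence. Domingos and Pazzani (1997), Kuncheva (2006), and Ekdahl and Koski (2006) give conditions under which its decisions lose no accuracy. Our first result concerns the coefficients themselves, which is what a shrinkage target requires.

The second category compares efficiency. Efron (1975), Ng and Jordan (2002), Liang and Jordan (2008), and Zheng et al. (2023) compare a generative estimator with a discriminative one. Breslow et al. (2000) prove that LR is efficient under case-control sampling when the predictor distribution is unrestricted. Chatterjee and Carroll (2005) gain efficiency from independence between two groups of predictors, and Mukherjee and Chatterjee (2008) shrink toward an estimator of that kind. Our study differs by treating the hierarchy of models between LR and NB. To our knowledge, thresholds in this hierarchy have not been determined before.

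The question of how much independence is enough comes from the study of Boolean functions (Benjamini et al., 2012). The constant $1/2-\sqrt{q(1-q)}$ is familiar from the extreme zeros of Krawtchouk polynomials (McEliece et al., 1977). Our inequality (7) is a biased-measure relative of the uncertainty principle of Polyanskiy and Samorodnitsky (2019). Section 4 uses weighted potential theory (Saff and Totik, 1997) and the conformal mapping method for Hele-Shaw flows (Richardson, 1972).

The rest of the paper is organized as follows. Section 2 determines when the NB target is correct. Section 3 proves the variance lower bound and its sharpness. Section 4 treats weak predictors, and Section 5 concludes.

## 2. Naïve Bayes Regularization under Limited Independence

### 2.1. Logistic Regression

We observe $n$ independent copies of $(\mathbf x,y)\in\{0,1\}^p\times\{0,1\}$, where $p\ge2$ and every cell has positive probability. Write $P_0,P_1$ for the class-conditional distributions and $E_0,E_1$ for their expectations. The logistic model is

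$$
\log\frac{P(y=1\mid\mathbf x)}{P(y=0\mid\mathbf x)}=\beta_0+\sum_{j=1}^p\beta_jx_j. \tag{1}
$$

For $S\subseteq[p]=\{1,\dots,p\}$, put $L_S=\sum_{j\in S}\beta_jx_j$. Eq. (1) says that $P_1=e^{\alpha+L_{[p]}}P_0$ for a constant $\alpha$.

Let $\mathcal M_k$ be the set of distributions satisfying Eq. (1) for which every $k$ predictors are independent under both $P_0$ and $P_1$. These sets decrease from the LR model $\mathcal M_1$ to the NB model $\mathcal M_p$. They have a simple description in terms of

$$
N(S)=\log E_0e^{L_S},\qquad \bar N(S)=\log E_1e^{-L_S}=N(S^c)-N([p]).
$$

**Lemma 1.** *On the part of $\mathcal M_1$ where all slopes are nonzero, the class prior, the slopes, and $\{N(S):S\ne\emptyset\}$ are smooth coordinates ranging over an open set. In these coordinates, $\mathcal M_k$ is defined by the linear equations*

$$
N(S)=\sum_{j\in S}N(\{j\}),\qquad \bar N(S)=\sum_{j\in S}\bar N(\{j\}),\qquad |S|\le k. \tag{2}
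$$

*Proof.* The prior, the slopes, and $P_0$ are free parameters of $\mathcal M_1$. When $\beta_j\neq0$, the functions $1$ and $e^{\beta_jx_j}$ span all functions of $x_j$. Hence the functions $e^{L_S}$ form a basis, and their expectations are linear coordinates for $P_0$. For the same reason, $k$-wise independence under $P_0$ is equivalent to the factorization of $E_0e^{L_S}$ for $|S|\le k$. The argument for $P_1$ uses $e^{-L_S}$. □

### 2.2. Logistic Regression versus Naïve Bayes

NB replaces each $P_y$ by the product of its marginals. The resulting log-odds are linear, with population coefficients $\boldsymbol\eta=(\eta_0,\dots,\eta_p)$ and slopes

$$
\eta_j=\log\frac{P_1(x_j=1)\,P_0(x_j=0)}{P_1(x_j=0)\,P_0(x_j=1)}.
$$

**Theorem 1.** *If $k>p/2$, then $\boldsymbol\eta=\boldsymbol\beta$ throughout $\mathcal M_k$. If $1\le k\le p/2$, then every NB distribution with nonzero slopes is a limit of distributions in $\mathcal M_k$ for which $\eta_j\ne\beta_j$ for all $j\in[p]$.*

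*Proof.* Let $k>p/2$ and fix $j$. Split the other indices into sets $S$ and $T$ of size at most $k-1$. For $v\in\{0,1\}$,

$$
E_1\big[\mathbf 1(x_j=v)\,e^{-L_T}\big]=e^{\alpha+\beta_jv}\,E_0\big[\mathbf 1(x_j=v)\,e^{L_S}\big].
$$

Both expectations factorize, so $P_1(x_j=v)/P_0(x_j=v)$ is proportional to $e^{\beta_jv}$. Normalization gives

$$
\frac{P_1(x_j=v)}{P_0(x_j=v)}=\frac{e^{\beta_jv}}{u_j},\qquad u_j=E_0e^{\beta_jx_j}=\frac1{E_1e^{-\beta_jx_j}}. \tag{3}
$$

This holds for every $j$. Summing the first display over $v$ now gives $e^{-\alpha}=\prod_iu_i$. Thus $P_1/P_0$ is the product of its marginal ratios, and $\boldsymbol\eta=\boldsymbol\beta$.

Let $k\le p/2$, and start from an NB distribution with nonzero slopes. Add $t\max(|S|-k,0)$ to each $N(S)$. The added function vanishes on $|S|\le k$ and is affine in $|S|$ on $|S|\ge p-k$, so Eq. (2) is preserved. By Lemma 1, small $t$ gives a distribution in $\mathcal M_k$. For this distribution, $N(\{j\})+\bar N(\{j\})=-t$. The equality $\eta_j=\beta_j$ would imply Eq. (3) and hence $t=0$. □

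For a concrete case, take $p=4$. Let $324P_0(\mathbf x)$ equal $98,7,32,1,2$ when $\mathbf x$ has $0,1,2,3,4$ ones, and let $P_1(\mathbf x)=P_0(\mathbf 1-\mathbf x)$. Then $P_0(x_j=1)=1/3$ and $P_0(x_i=x_j=1)=1/9$, so the predictors are pairwise independent in each class. Eq. (1) holds with $\beta_j=\log7$, whereas $\eta_j=\log4$.

### 2.3. Naïve Bayes Regularized Logistic Regression

Let $l$ be the LR log-likelihood and $\hat{\boldsymbol\eta}$ the NB estimate. With the predictors kept in their 0/1 coding, the NBRLR estimator is

$$
\hat{\boldsymbol\beta}_\lambda=\arg\min_{\mathbf b\in\mathbb R^{p+1}}\big\{-l(\mathbf b)+\lambda\|\mathbf b-\hat{\boldsymbol\eta}\|_1\big\}.
$$

**Corollary 1.** *Fix $p$ and a sequence $\lambda=\lambda_n\ge0$. If $k>p/2$, then $\hat{\boldsymbol\beta}_\lambda-\boldsymbol\beta=O_P(n^{-1/2})$ at every $P\in\mathcal M_k$. If $k\le p/2$, there is a $P\in\mathcal M_k$ at which this rate requires $\lambda=O(\sqrt n)$.*

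*Proof.* The LR estimate maximizes $l$, so $\|\hat{\boldsymbol\beta}_\lambda-\hat{\boldsymbol\eta}\|_1\le\|\hat{\boldsymbol\beta}_{LR}-\hat{\boldsymbol\eta}\|_1$. For $k>p/2$, both $\hat{\boldsymbol\beta}_{LR}$ and $\hat{\boldsymbol\eta}$ are $\sqrt n$-consistent for $\boldsymbol\beta$, which proves the first claim.

For $k\le p/2$, choose $P$ with $\eta_1\ne\beta_1$ and suppose the rate holds. Then $\hat\beta_{\lambda,1}\ne\hat\eta_1$ with probability tending to one. The optimality condition gives $\lambda=|\partial_1l(\hat{\boldsymbol\beta}_\lambda)|$. This is $O_P(\sqrt n)$, because the score at $\boldsymbol\beta$ is $O_P(\sqrt n)$ and the Hessian is uniformly $O(n)$. □

## 3. Asymptotic Results

A biased target might still be useful to a well-designed estimator. We therefore turn to bounds that apply to all estimators.

### 3.1. The Optimal Variance

**Condition 1.** *The reference distribution $P^*$ has balanced classes. Given $y$, the predictors are independent, and each differs from $y$ with probability $q\in(0,1/2)$.*

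From now on, $P_0$ and $P_1$ refer to $P^*$. Define

$$
\sigma=\sqrt{q(1-q)},\qquad \rho=2\sigma,\qquad a=\frac{1/2-q}{\sigma},\qquad \kappa_1=\frac12-\sigma .
$$

Note that $\rho^{-2}=1+a^2$. The functions $\chi^y_S=\prod_{j\in S}(x_j-E_yx_j)/\sigma$ form an orthonormal basis of $L^2(P_y)$. We call $|S|$ the level of $\chi^y_S$. For pairs of functions $s=(s_0,s_1)$, put $\|s\|^2=\frac12(E_0s_0^2+E_1s_1^2)$.

Along a smooth path in $\mathcal M_1$ through $P^*$, the class-conditional scores satisfy $E_ys_y=0$ and

$$
s_1-s_0=b_0(s)+\sum_{j=1}^pb_j(s)x_j, \tag{4}
$$

where $b_j(s)$, $j\ge1$, is the derivative of $\beta_j$. Every such pair occurs, and its Fisher information is $\|s\|^2$. The score of the prior is orthogonal to these scores and does not move the slopes, so it can be ignored.

By Lemma 1, $\mathcal M_k$ is a smooth manifold near $P^*$ whose tangent space is obtained by differentiating Eq. (2). Write $e^{\beta_jx_j}/E_0e^{\beta_jx_j}=1+c_j\chi_j^0$, where $c_j\neq0$. The derivative of the first equation is

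$$
E_0\Big[s_0\Big(\prod_{j\in S}(1+c_j\chi^0_j)-1-\sum_{j\in S}c_j\chi_j^0\Big)\Big]=0.
$$

The terms from differentiating the slopes cancel because $P_0$ is a product measure. The second equation is analogous. By induction on $|S|$, the tangent space $\mathcal T_k$ consists of the pairs satisfying Eq. (4) in which each $s_y$ has no component at level $0$ or at levels $2,\dots,k$. The trace of the information bound for the slopes is therefore

$$
V_k=\sum_{j=1}^p\ \sup_{s\in\mathcal T_k,\ \|s\|\le1}b_j(s)^2 .
$$

The local asymptotic minimax theorem for regular parametric models (van der Vaart, 1998, Theorem 8.11) gives, for every estimator sequence,

$$
\lim_{C\to\infty}\liminf_{n\to\infty}\ \sup_{P\in\mathcal M_k,\ \|P-P^*\|_1\le C/\sqrt n}\ nE_P\sum_{j=1}^p\big(\hat\beta_j-\beta_j(P)\big)^2\ \ge\ V_k. \tag{5}
$$

This covers NBRLR with any rule for choosing $\lambda$, as well as any other penalty or target. The maximum likelihood estimator over $\mathcal M_k$ is asymptotically normal at $P^*$ with total slope variance $V_k$ (Birch, 1964). In particular, $V_1$ is the asymptotic variance of LR, and $V_p$ is that of NB.

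The space $\mathcal T_p$ consists of all level-one pairs, which gives $V_p=4p/\sigma^2$. Let $\mathcal N_k$ be the pairs in $\mathcal T_k$ with no component at any level up to $k$. The orthogonal decomposition $\mathcal T_k=\mathcal T_p\oplus\mathcal N_k$ gives

$$
V_k-V_p=\sum_{j=1}^p\ \sup_{s\in\mathcal N_k,\ \|s\|\le1}b_j(s)^2. \tag{6}
$$

### 3.2. The Lower Bound

**Theorem 2.** *Under Condition 1, $V_1\ge\rho^{-(p-2)}V_p$. For $1\le k\le\kappa_1p$,*

$$
V_k\ge(1-2\varepsilon)V_1,\qquad \varepsilon=\exp\Big\{-\frac{8\sqrt\rho}{3(1-2q)}\,p\,\Big(\kappa_1-\frac kp\Big)^{3/2}\Big\}.
$$

*Proof.* Put $r=P_1/(P_0+P_1)$ and $w=rP_0=(1-r)P_1$. Let $\Pi$ be the orthogonal projection onto the complement of the pairs $(h,h)$. Direct calculation gives

$$
\Pi f=\big(-r(f_1-f_0),\ (1-r)(f_1-f_0)\big),\qquad \|\Pi f\|^2=\frac12\sum_{\mathbf x}w\,(f_1-f_0)^2 .
$$

The pair $s=\Pi(0,x_j-\frac12)$ lies in $\mathcal T_1$, since $w(\mathbf x)=w(\mathbf 1-\mathbf x)$. It has $b_j(s)=1$ and

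$$
\|s\|^2=\frac18\sum w\le\frac1{16}\sum\sqrt{P_0P_1}=\frac{\rho^p}{16}.
$$

Since $V_p=16p/\rho^2$, the first claim follows.

Next we show that every polynomial $f$ of degree at most $k$ satisfies

$$
E_0[rf^2]\le\varepsilon E_0f^2. \tag{7}
$$

On functions of one Bernoulli$(q)$ variable $x$, let $Z$ be multiplication by $2x-1$. Let $X$ act as $1$ on constants and as $-1$ on functions of mean zero. Both operators are symmetric, have trace zero, and square to the identity. Also $\frac12\operatorname{tr}(ZX)=-(1-2q)$.

For $t\ge0$, choose $t'$ with $\tanh t'=(1-2q)\tanh t$. The positive operator $M=e^{tX/2}e^{t'Z}e^{tX/2}$ has determinant one and

$$
\tfrac12\operatorname{tr}M=\cosh t'\cosh t-(1-2q)\sinh t'\sinh t=\sqrt{1+\rho^2\sinh^2t}.
$$

Hence $\|M\|=e^{h(t)}$, where $h(t)=\operatorname{arsinh}(\rho\sinh t)$. Because $0\le t'\le\log\frac{1-q}q$, we have

$$
r\le\min(1,P_1/P_0)\le\exp\Big\{t'\sum_j(2x_j-1)\Big\}.
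$$

The operator $(e^{tX/2})^{\otimes p}$ multiplies level $i$ by $e^{t(p-2i)/2}$. So $f=(e^{tX/2})^{\otimes p}\tilde f$ with $E_0\tilde f^2\le e^{-t(p-2k)}E_0f^2$, and

$$
E_0[rf^2]\le\langle\tilde f,M^{\otimes p}\tilde f\rangle\le e^{ph(t)-t(p-2k)}E_0f^2 .
$$

Now $h'(t)^2=1-(1-\rho^2)/(1+\rho^2\sinh^2t)\le\rho^2+(1-\rho^2)t^2$. It follows that $h(t)\le\rho t+(1-\rho^2)t^3/(6\rho)$. With $\delta=\kappa_1-k/p$, we have $1-2k/p=\rho+2\delta$. Taking $t=2\sqrt{\rho\delta}/(1-2q)$ proves (7). By symmetry, $E_1[(1-r)f^2]\le\varepsilon E_1f^2$ as well.

Let $K$ be the orthogonal projection onto pairs of polynomials of degree at most $k$. For such a pair,

$$
\|\Pi f\|^2\le\sum w(f_0^2+f_1^2)\le2\varepsilon\|f\|^2 .
$$

Thus $\|K\Pi\|^2=\|\Pi K\|^2\le2\varepsilon$. We may assume $2\varepsilon<1$. On the range of $\Pi$, the operator $B=\Pi(I-K)\Pi$ is at least $(1-2\varepsilon)I$. Given $s\in\mathcal T_1$, set $s'=(I-K)B^{-1}\Pi s$. Then

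$$
Ks'=0,\qquad \Pi s'=\Pi s,\qquad \|s'\|^2=\langle B^{-1}\Pi s,\Pi s\rangle\le\frac{\|s\|^2}{1-2\varepsilon}.
$$

The middle identity says that $s_1'-s_0'=s_1-s_0$. So $s'\in\mathcal N_k$ and $b_j(s')=b_j(s)$ for all $j$. Eq. (6) completes the proof. □

The perturbations $s'$ move the slopes while leaving every class-conditional marginal of order $k$ unchanged to first order. In particular, the NB target does not register them.

The phenomenon does not depend on symmetry. Take any NB reference distribution with balanced classes, all $P_y(x_j=v)\ge c_0>0$, and $\sum_v\sqrt{P_0(x_j=v)P_1(x_j=v)}\le\bar\rho<1$ for every $j$. Use $r\le\frac12\sqrt{P_1/P_0}$, replace $e^{tX/2}$ by $\operatorname{diag}(1,\sqrt t)$ with $0<t\le1$, and bound each one-variable operator by its trace. The same proof then applies with $2\varepsilon=t^{-k}(\bar\rho+t/\sqrt{c_0})^p$. For small fixed $t$, this is exponentially small when $k$ is at most a small constant times $p$.

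### 3.3. Sharpness

We reduce $V_k$ to a problem in one complex variable. Put $d=p-2$. Call a real polynomial $H$ *admissible* if it is divisible by $(z^2-a^2)^{k-1}$ and

$$
|H(z)|^2\le\Big(1+\min_\pm|z\pm a|^2\Big)^d\qquad\text{for all }z\in\mathbb C. \tag{8}
$$

Such a polynomial has degree at most $d$. Let $A_k$ be the supremum of $(\int_{-a}^aH)^2$ over admissible $H$.

**Lemma 2.** *Under Condition 1,*

$$
\frac{A_k}{4p^3}\le\frac{V_k}{V_p}-1\le\frac{p^2A_k}2 .
$$

*Proof.* For a function $g$ on the cube, let $G(z)$ be its mean under independent Bernoulli$(\theta)$ coordinates, where $\theta=\frac12+\sigma z$. This transform sends $\chi_S^0$ to $(z+a)^{|S|}$ and $\chi_S^1$ to $(z-a)^{|S|}$.

For the upper bound, take $s\in\mathcal N_k$ with $\|s\|\le1$, and put $g_y=s_y|_{x_j=1}-s_y|_{x_j=0}$. Then $g_1-g_0=b_j(s)$ and $E_yg_y^2\le2/\sigma^2$, and $g_y$ has no component below level $k$. The transforms $G_0$ and $G_1$ therefore vanish to order at least $k$ at $-a$ and $a$, respectively.

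Hence $H=G_0'=G_1'$ has the required divisibility, and $b_j(s)=-\int_{-a}^aH$. Cauchy–Schwarz in either basis gives

$$
|H(z)|^2\le\frac2{\sigma^2}\sum_{i\ge1}\binom{p-1}ii^2|z\pm a|^{2i-2}\le\frac{2p^2}{\sigma^2}\big(1+|z\pm a|^2\big)^d .
$$

So $b_j(s)^2\le2p^2A_k/\sigma^2$, and Eq. (6) gives the upper bound.

For the lower bound, take an admissible $H$ and define

$$
F_0(z)=\int_{-a}^z(z-\xi)H(\xi)\,d\xi,\qquad F_1(z)=\int_a^z(z-\xi)H(\xi)\,d\xi .
$$

The transform is a bijection from symmetric functions on the cube to polynomials of degree at most $p$. Let $s_y$ correspond to $F_y$. The polynomials vanish to order at least $k+1$ at their base points, and their difference is affine. Thus $s\in\mathcal N_k$, with $b_j(s)=-\int_{-a}^aH/(p\sigma)$ for every $j\in[p]$.

Write $H=\sum_ih_i(z+a)^i$. Cauchy's estimate gives

$$
h_i^2\le\inf_{t>0}\frac{(1+t)^d}{t^i}\le(d+1)\binom di\le p\binom p{i+2}.
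$$

Therefore

$$
E_0s_0^2=\sum_i\frac{h_i^2}{(i+1)^2(i+2)^2\binom p{i+2}}\le p .
$$

The same holds for $s_1$, so $\|s\|^2\le p$. Eq. (6) gives the lower bound. □

We will also use a consequence of Markov's inequality $\max|H'|\le(p^2/a)\max|H|$ on $[-a,a]$. If $H$ has degree at most $p$ and is nonnegative on this interval, then

$$
\int_{-a}^aH\ge\frac{aH(0)}{4p^2}. \tag{9}
$$

**Theorem 3.** *Assume Condition 1 with $q$ fixed.*

*(a) For each $\kappa>\kappa_1$ there is a $c>0$ such that $V_k\le e^{-cp}V_1$ whenever $k\ge\kappa p$ and $p$ is large.*

*(b) If $k>p/2$, then $V_k=V_p$. There is a $c_q>0$ such that, for all $k\le p/2$,*

$$
\frac{V_k}{V_p}-1\ge\frac{c_q}{p^7}\Big(\frac{\sqrt{1+4a^2}-1}2\Big)^p .
$$

*Proof.* (a) For complex $\theta=\frac12+\sigma z$,

$$
1+|z+a|^2=\frac{|\theta|^2}q+\frac{|1-\theta|^2}{1-q}.
$$

This equals $2|\theta(1-\theta)|/\sigma$ on the circle $|\theta/(1-\theta)|^2=q/(1-q)$. The same is true of $1+|z-a|^2$ on the circle $|\theta/(1-\theta)|^2=(1-q)/q$.

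For admissible $H$, the function $\Psi=H^2/\{2\theta(1-\theta)/\sigma\}^d$ is holomorphic on the annulus between these circles in the Riemann sphere. By (8) and the maximum principle, $|\Psi|\le1$ there.

The first circle meets $[-a,a]$ at a point $z_-$ with $1+(z_-+a)^2=2/(1+\rho)$. On $[z_-,-z_-]$ we have $H^2\le\{2\theta(1-\theta)/\sigma\}^d$. On the rest of $[-a,a]$, (8) gives $H^2\le\{2/(1+\rho)\}^d$. Hence, for every $q$ and $k$,

$$
\max_{[-a,a]}H^2\le\rho^{-d}. \tag{10}
$$

Outside any fixed neighborhood of $z=0$, these bounds are exponentially smaller than $\rho^{-d}$.

Choose $\kappa'\in(\kappa_1,\min(\kappa,1))$, so that $k-1\ge\kappa'd$ for large $p$. Put $t_0=\kappa'/(1-\kappa')$. For $t=|z+a|^2<t_0$, the Schwarz lemma gives

$$
|H(z)|^{2/d}\le(1+t_0)(t/t_0)^{\kappa'}<1+t .
$$

The strict inequality holds because $(1+t)t^{-\kappa'}$ has its unique minimum at $t_0$. Since $(z_-+a)^2=\kappa_1/(1-\kappa_1)<t_0$, we obtain $|\Psi|\le e^{-c'd}$ on a fixed boundary arc around $z_-$, for some $c'>0$.

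The harmonic measure of that arc is bounded below near $z=0$, so $\Psi$ is exponentially small there too. Thus $A_k\le4a^2\rho^{-d}e^{-c''d}$ for some $c''>0$. Lemma 2 and $V_1\ge\rho^{-d}V_p$ prove (a).

(b) If $k>p/2$, then $2(k-1)>d$, so $A_k=0$. Otherwise, let $m=(1+\sqrt{1+4a^2})/2$. With $t=\min_\pm|z\pm a|$, we have $|z^2-a^2|\le t(t+2a)\le m(1+t^2)$. So $H=\{(a^2-z^2)/m\}^{\lfloor d/2\rfloor}$ is admissible. Apply (9) and Lemma 2, noting that $a^2/m=m-1$. □

Part (a) shows that $\kappa_1$ cannot be increased in Theorem 2. The base in part (b) exceeds one when $q(1-q)<1/12$. For such strong predictors, the optimal variance stays exponentially above that of NB for all $k\le p/2$ and equals it at the next integer.

## 4. Weak Predictors

The squared Mahalanobis distance between the classes is $\Delta^2=4pa^2$. We now find the exact exponent of $V_k$ when this distance is built up from many weak predictors.

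**Condition 2.** *As $p\to\infty$, we have $q\to1/2$, $\Delta^2/\log p\to\infty$, and $k/\Delta^2\to\gamma\in[0,\infty)$.*

For $\omega\in(0,\pi/2)$, put $c=\cos\omega$ and $\tau=2(1-\omega/\pi)\cot\omega$. Define

$$
\nu=\frac\tau\pi+\frac{\tau^2(1+c^2)}{4c^2},\qquad U(\nu)=\frac12+\frac{\tau^2}c-2\nu\log\frac{1+c}{1-c}. \tag{11}
$$

As $c$ runs over $(0,1)$, the ratio $\tau/c$ increases from $1$ to $\infty$, so $\nu$ increases from $1/4$ to $\infty$. Eq. (11) thus defines $U$ on $(1/4,\infty)$. Set $U=1/2$ on $[0,1/4]$, and write $W(z)=\min_\pm|z\pm1|^2$.

**Lemma 3.** *For $\nu>1/4$, there are a domain $\Omega\supset[-1,1]$ and a subharmonic function $u=u_\nu$ on $\mathbb C$, symmetric under conjugation, such that:*

1. *$u\le W$, with equality outside $\Omega$, and $W-u$ is bounded near infinity;*
2. *$u-\nu\log|z^2-1|^2$ extends harmonically to $\Omega$;*
3. *$\max_{[-1,1]}u=u(0)=U(\nu)$.*

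*The function $U$ is continuous, and on $[1/4,\infty)$ it decreases strictly to $-\infty$.*

*Proof.* On the strip $|\Re\zeta|\le\pi/2$, define

$$
\psi(\zeta)=\frac\zeta\pi+\frac{\tau\sin\zeta}{\cos\zeta+c}.
$$

This function is odd and holomorphic, and it is real with positive derivative on the real segment. It satisfies $\psi(\omega)=1$ and $\tau\psi'(\omega)=\nu$. Also, $\psi(\zeta)-\zeta/\pi\to\pm i\tau$ uniformly as $\Im\zeta\to\pm\infty$. On the right edge,

$$
\psi\Big(\frac\pi2+it\Big)=\frac12+\frac{it}\pi+\frac{\tau\cosh t\,(c+i\sinh t)}{\cosh^2t-\sin^2\omega}.
$$

The real part exceeds $1/2$ and is strictly decreasing in $|t|$. The imaginary part has the sign of $t$. The two edges therefore map to disjoint simple smooth curves. By the argument principle on long rectangles, $\psi$ maps the open strip conformally onto the region $\Omega$ between them.

Define

$$
R(\zeta)=\psi(\zeta)+\psi(\pi-\zeta)-1=c\tau\Big(\frac1{\sin\zeta-\sin\omega}+\frac1{\sin\zeta+\sin\omega}\Big).
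$$

For $z=\psi(\zeta)\in\Omega$, set

$$
u(z)=\frac12-\Re z^2+2\Re\int_{i\infty}^\zeta R\,d\psi .
$$

The integral converges because $R$ decays exponentially. The form $R\,d\psi$ has poles only at $\pm\omega$, each with the real residue $\nu$. So $u$ is single-valued and satisfies property 2. Since $R$ is odd, its integral along the whole imaginary axis is zero, and $u$ is symmetric in both axes.

We have

$$
W-u=2\Big(|\Re z|-\frac12\Big)^2-2\Re\int_{i\infty}^\zeta R\,d\psi . \tag{12}
$$

On the right edge, $\pi-\zeta=\bar\zeta$, so $R=2\Re z-1$. Hence the gradient of (12) vanishes along the right boundary curve. Its value tends to zero at infinity along that curve, so it is zero on the whole curve. The same holds on the left curve. Extending $u$ by $W$ outside $\Omega$ gives a function that is $C^1$ across $\partial\Omega$ and therefore subharmonic on $\mathbb C$.

In the upper half of the strip, $\Im\sin\zeta>0$, so $\Im R<0$. The upward derivative of (12) is $2\Im R$. Following a vertical ray upward, $W-u$ thus decreases either to zero on $\partial\Omega$ or to a nonnegative limit at infinity. With symmetry and (12), this proves property 1.

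For $0<\zeta<\omega$, the derivative of $u$ along the real axis is $2(R-\psi)<0$. The maximum on $[-1,1]$ is therefore at zero. Substituting $t=\cos\zeta$ along the imaginary axis gives

$$
u(0)=\frac12-2\int_1^\infty\frac{2c\tau}{t^2-c^2}\Big(\frac1\pi+\tau\frac{1+ct}{(t+c)^2}\Big)dt. \tag{13}
$$

The identity

$$
\frac{2c(1+ct)}{(t-c)(t+c)^3}=\frac{1+c^2}{4c^2}\cdot\frac{2c}{t^2-c^2}-\frac{1+c^2}{2c(t+c)^2}-\frac{1-c^2}{(t+c)^3}
$$

shows that the integral equals $\nu\log\frac{1+c}{1-c}-\frac{\tau^2}{2c}$. This proves property 3.

Finally, the integrand in (13) increases with $c$, because $\tau/c$, $c/(t+c)$, $1+ct$, and $1/(t-c)$ all do. It tends to $0$ as $c\to0$ and to $\infty$ as $c\to1$. The claims about $U$ follow. □

Let $\gamma^*$ be the unique solution of $U(4\gamma^*)=0$. Evaluating Eq. (11) gives $c\approx0.408$ and $\gamma^*\approx0.1856$.

**Theorem 4.** *Under Conditions 1 and 2,*

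$$
\frac1{\Delta^2}\log\Big(\frac{V_k}{V_p}-1\Big)\to\frac{U(4\gamma)}4 .
$$

*Moreover:*

*(a) if $\gamma<1/16$, then $V_k/V_1\to1$;*

*(b) if $1/16<\gamma<\gamma^*$, then $V_k/V_1\to0$ and $V_k/V_p\to\infty$;*

*(c) if $\gamma>\gamma^*$, then $V_k/V_p\to1$.*

*Proof.* Put $D=da^2$ and $\nu=4\gamma$. Then $D\sim\Delta^2/4$ and $(k-1)/D\to\nu$. Also $a\to0$, and both $\log p$ and $\log a$ are $o(D)$. By Lemma 2, the displayed limit is equivalent to $D^{-1}\log A_k\to U(\nu)$. After rescaling, (8) reads

$$
D^{-1}\log|H(az)|^2\le W_a(z):=a^{-2}\log\{1+a^2W(z)\}. \tag{14}
$$

As $a$ decreases to zero, $W_a$ increases to $W$, uniformly on compact sets.

*Upper bound.* For $\nu\le1/4$, (10) gives $A_k\le4a^2\rho^{-d}\le4a^2e^{D/2}$.

For $\nu>1/4$, take $\nu'\in(1/4,\nu)$ and an admissible $H$. For large $p$ we have $k-1\ge\nu'D$, so $\log|H(az)|^2-Du_{\nu'}(z)$ is subharmonic on the domain of Lemma 3, including at $\pm1$. It is nonpositive on the boundary and tends to $-\infty$ at infinity. By the maximum principle, $A_k\le4a^2e^{DU(\nu')}$. Now let $\nu'\uparrow\nu$.

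*Lower bound.* Take $\nu'>\max(\nu,1/4)$ and $\delta>0$ with $\nu''=(1-\delta)\nu'>\nu$. Write $u=u_{\nu'}$. We first modify $u$ so that it grows logarithmically. For large fixed $T$, put

$$
\ell(z)=(1-\delta/2)\,T^2\Big(1+\log\frac{|z|^2}{T^2}\Big)\le(1-\delta/2)|z|^2 .
$$

Define $v=(1-\delta)u$ on $|z|\le T/2$, $v=\ell$ on $|z|\ge T$, and $v=\max\{(1-\delta)u,\ell\}$ in between. For large $T$, we have $\ell<0<u$ on $|z|=T/2$ and $\ell>(1-\delta)u$ on $|z|=T$. So $v$ is subharmonic. For large $T$ we also have $v\le W$, because $W\ge(|z|-1)^2$.

The Riesz representation and Liouville's theorem give

$$
v(z)=C+\nu''\log|z^2-1|^2+\int\log|z-\xi|^2\,d\mu(\xi).
$$

Here $\mu$ is a finite positive measure, symmetric under conjugation, whose compact support avoids $[-1,1]$. Choose points $\xi_i$ in this support, depending on $p$, so that the measures giving mass $1/D$ to each $\xi_i$ and each $\bar\xi_i$ converge weakly to $\mu$. Set

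$$
Q_p(z)=e^{CD/2}(1-z^2)^{\lceil\nu''D\rceil}\prod_i(z-\xi_i)(z-\bar\xi_i),\qquad v_p=D^{-1}\log|Q_p|^2 .
$$

The polynomial $Q_p$ is real and is nonnegative on $[-1,1]$. Also $v_p(0)\to v(0)=(1-\delta)U(\nu')$.

We claim that $v_p\le W_a+\delta$ on $\mathbb C$ for large $p$. Outside a fixed disc, $v_p\le C'\log|z|$ with $C'$ independent of $p$. Choose $a_0$ with $a_0^{-2}>C'$. Outside a larger fixed disc, $v_p\le W_{a_0}\le W_a$ whenever $a\le a_0$.

On the closure of that disc, upper semicontinuity of the logarithmic kernel gives $\limsup v_p(z_p)\le v(z)\le W(z)$ whenever $z_p\to z$. Compactness and the uniform convergence of $W_a$ prove the claim.

By (14), $H(z)=e^{-\delta D/2}Q_p(z/a)$ is admissible for large $p$. Inequality (9) yields

$$
\liminf D^{-1}\log A_k\ge(1-\delta)U(\nu')-\delta .
$$

Let $\delta\downarrow0$ and then $\nu'\downarrow\max(\nu,1/4)$. This proves the displayed limit.

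Parts (b) and (c) follow from this limit and its case $k=1$. For (a), note that $\kappa_1\sim a^2/4$ and $1-2q\sim a$. In Theorem 2 we therefore have $-\log\varepsilon\sim\frac83D(\frac14-4\gamma)^{3/2}\to\infty$. □

Theorem 4 shows that NB improves on LR by the factor $e^{(1/8+o(1))\Delta^2}$, and that the order of independence needed to secure this gain is proportional to $\Delta^2$. The more shrinkage has to offer, the more independence it requires.

## 5. Conclusion

This paper quantifies the independence needed to regularize logistic regression toward naïve Bayes, for binary predictors and a correct logistic model. The NB target is guaranteed to be exact precisely when $k>p/2$. At the symmetric NB distribution, a nonnegligible guaranteed reduction in variance first becomes possible at $k/p=1/2-\sqrt{q(1-q)}$. For weak predictors, the transition from LR to NB runs from $\Delta^2/16$ to about $0.1856\,\Delta^2$ along the explicit curve (11).

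These bounds concern the local worst-case error of the coefficients as the sample size grows. They do not rule out gains at particular distributions, in small samples, or in classification accuracy, such as those reported by Tan, Sherwood and Shenoy. They do show that low-order conditional independence cannot, in general, turn such gains into a substantial uniform guarantee on the asymptotic variance. The exact exponent between the thresholds for fixed $q$ remains open.

## References

Benjamini, I., Gurel-Gurevich, O., Peled, R., 2012. On k-wise independent distributions and Boolean functions. arXiv:1201.3261.

Birch, M.W., 1964. A new proof of the Pearson–Fisher theorem. The Annals of Mathematical Statistics 35, 817–824.

Breslow, N.E., Robins, J.M., Wellner, J.A., 2000. On the semi-parametric efficiency of logistic regression under case-control sampling. Bernoulli 6, 447–455.

Chatterjee, N., Carroll, R.J., 2005. Semiparametric maximum likelihood estimation exploiting gene-environment independence in case-control studies. Biometrika 92, 399–418.

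Domingos, P., Pazzani, M., 1997. On the optimality of the simple Bayesian classifier under zero-one loss. Machine Learning 29, 103–130.

Efron, B., 1975. The efficiency of logistic regression compared to normal discriminant analysis. Journal of the American Statistical Association 70, 892–898.

Ekdahl, M., Koski, T., 2006. Bounds for the loss in probability of correct classification under model based approximation. Journal of Machine Learning Research 7, 2449–2480.

Kuncheva, L.I., 2006. On the optimality of naïve Bayes with dependent binary features. Pattern Recognition Letters 27, 830–837.

Liang, P., Jordan, M.I., 2008. An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators, in: Proceedings of the 25th International Conference on Machine Learning, pp. 584–591.

McEliece, R.J., Rodemich, E.R., Rumsey, H., Welch, L.R., 1977. New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. IEEE Transactions on Information Theory 23, 157–166.

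Mukherjee, B., Chatterjee, N., 2008. Exploiting gene-environment independence for analysis of case-control studies: An empirical Bayes-type shrinkage estimator to trade-off between bias and efficiency. Biometrics 64, 685–694.

Ng, A.Y., Jordan, M.I., 2002. On discriminative vs. generative classifiers: A comparison of logistic regression and naïve Bayes, in: Advances in Neural Information Processing Systems, pp. 841–848.

Polyanskiy, Y., Samorodnitsky, A., 2019. Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube. Journal of Functional Analysis 277, 108280.

Richardson, S., 1972. Hele Shaw flows with a free boundary produced by the injection of fluid into a narrow channel. Journal of Fluid Mechanics 56, 609–618.

Saff, E.B., Totik, V., 1997. Logarithmic Potentials with External Fields. Springer, Berlin.

Tan, Y., Sherwood, B., Shenoy, P.P., n.d. A naïve Bayes regularized logistic regression model for classification. Manuscript.

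van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

Zheng, C., Wu, G., Bao, F., Cao, Y., Li, C., Zhu, J., 2023. Revisiting discriminative vs. generative classifiers: Theory and implications. arXiv:2302.02334.
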